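\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\Ball}{\mathcal{B}_0^t(\bar{x})}

\title{The Convex Hull of $\ell_0$ Attacks Through Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few-pixel attack changes at most $t$ of the $k$ pixels of an image. Shapira and Drachsler-Cohen characterized the convex hull of these attacks. It gives exact bounds for linear functions of the input, but exactness ends at the first activation. We characterize the convex hull after any number of convolutional layers, jointly over all their neurons; their theorem is the case of the identity map. For a fixed ReLU architecture over a box domain, we describe this hull with $k\cdot 2^{O(t)}$ linear inequalities, although the attacks form a union of $\binom{k}{t}$ boxes. For pixels with $q$ values, receptive fields of side $2\le r\le\sqrt t$, and arbitrary activations, the worst-case size of the smallest description is $\frac kt\cdot q^{\Theta(r\sqrt t)}$. We also determine the order of the exponent for every larger $r$. If a relative error $\epsilon$ is allowed, $k\cdot q^{O(r^2/\epsilon)}$ inequalities suffice for every $t$.
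\end{abstract}

\section{Introduction}
A handful of faulty or maliciously chosen pixels can change the decision of an image classifier. To rule this out, a verifier must prove that the classification is constant over an $\ell_0$-ball: the set of images that differ from a given one in at most $t$ of its $k$ pixels.

Shapira and Drachsler-Cohen~\cite{SD25} proved that intersecting the input box with an asymmetrically scaled $\ell_1$-ball gives exactly the convex hull of the $\ell_0$-ball. A linear function is bounded precisely over this hull by adding up its $t$ extreme pixel contributions, and the latest $\ell_0$ verifiers are built on bounds of this form~\cite{FB1,FB2}. However, a non-linear layer does not commute with taking convex hulls, so a network may be robust in the ball and not in its hull. Verifiers recover the lost precision by splitting the ball~\cite{Calzone,CoVerD,FB1}, in the worst case into all $\binom kt$ of its boxes. Can the convex hull instead be carried exactly through the non-linear layers, without enumerating these boxes?

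We show that it can, through any layers with small receptive fields. We characterize the joint convex hull of all neurons of such layers over the $\ell_0$-ball. It is composed of the hulls of connected clusters of pixels and of one polytope that records which clusters can be attacked together. For the identity map, this is the characterization of~\cite{SD25}, for both single- and multi-channel inputs.

We then bound the number of linear inequalities needed to describe this hull, allowing auxiliary variables. For a fixed convolutional ReLU architecture over a box domain, $k\cdot 2^{O(t)}$ inequalities suffice. Digital images, whose pixels take $q$ values, admit a description that is subexponential in $t$. For $r\times r$ receptive fields with $r\geq2$, we prove upper and lower bounds showing that the worst-case size is
\[
\frac{k}{t}\cdot q^{\Theta(r\sqrt t)}\quad\text{if } t\ge r^2,
\qquad\qquad
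\frac{k}{r^2}\cdot\Big(\frac{qr^2}{t}\Big)^{\Theta(t)}\quad\text{if } t\le r^2 .
\]
The upper bound holds for any depth, width, and activation functions. The lower bound is unconditional and holds already for two ReLU layers.

Our results are theoretical. The constants in the exponents are large, and we report no experiments. We contribute:
\begin{itemize}
\item The exact convex hull of $\ell_0$ attacks through local layers, with a description linear in the number of pixels and a corresponding exact bound propagation (Theorems~\ref{thm:hull} and~\ref{thm:size}).
\item A relaxation with relative error $\epsilon$ whose size does not depend on $t$ (Theorem~\ref{thm:approx}).
\item Lower bounds on the exact and the approximate descriptions (Theorems~\ref{thm:lower}--\ref{thm:lowerapprox}).
\end{itemize}

\section{Preliminaries}
In this section, we define the attacks, the layers, and the size of a description. Logarithms are base~$2$, and $O(\cdot)$ hides absolute constants unless an architecture is said to be fixed.

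\paragraph{Attacks}
The pixels are $V=[n]^2$, and $k=n^2$. Pixel $i$ takes values in a compact set $\D_i\subseteq\mathbb{R}^d$, and $\D=\prod_{i\in V}\D_i$. We call $\D$ a \emph{box domain} if every $\D_i$ is a box, and a \emph{$q$-valued domain}, for $q\ge2$, if every $\D_i$ has at most $q$ elements. A pixel that cannot be attacked has $|\D_i|=1$. Given $\bar x\in\D$ and $t\in[k]$, let $\supp(y)=\{i\mid y_i\ne\bar x_i\}$ and
\[
\Ball=\{y\in\D\mid |\supp(y)|\le t\}.
\]
We call the members of this ball \emph{attacks}. For $S\subseteq V$, the input $y^S$ equals $y$ on $S$ and $\bar x$ elsewhere.

\paragraph{Local layers}
Fix $r\in[n]$. A \emph{window} is an $r\times r$ square of pixels. A continuous map $\phi$ from $\D$ to a Euclidean space is \emph{$r$-local} if each of its coordinates depends only on the pixels of one window. For example, $\phi$ may list the input and all neurons of a stack of convolutional and pooling layers whose receptive fields have side at most $r$. We translate $\phi$ so that $\phi(\bar x)=0$. Our object of study is
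\[
\Hull=\Conv\big(\phi(\Ball)\big).
\]
We call $\phi$ a \emph{ReLU map} if its coordinates are neurons of a feed-forward network with affine layers and $L\ge1$ ReLU layers. We then let $p\ge1$ bound the number of ReLUs in one layer whose receptive field contains a given pixel, and set $\Gamma=2r(p+1)^{dL}$. For a fixed convolutional architecture, $\Gamma$ is a constant independent of $k$ and $t$.

\paragraph{Descriptions}
The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least $N$ such that $P$ is an affine image of a polytope defined by $N$ inequalities and any number of equations. It does not increase when passing to a face or to an affine image. We use a standard rule of disjunctive programming~\cite{Balas}. For nonempty polytopes $P_j$ and a polytope $\Lambda$ of nonnegative vectors,
\begin{equation}\label{eq:subst}
\xc\Big(\Big\{\sum_j\lambda_jh_j\ \Big|\ \lambda\in\Lambda,\ h_j\in P_j\Big\}\Big)\le\xc(\Lambda)+\sum_j\xc(P_j).
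\end{equation}
Indeed, multiplying the constant terms in a description of $P_j$ by $\lambda_j\ge0$ describes $\lambda_jP_j$. Taking $\Lambda$ to be a simplex gives
\begin{equation}\label{eq:union}
\xc\Big(\Conv\big(\textstyle\bigcup_jP_j\big)\Big)\le\sum_j\big(\xc(P_j)+1\big).
\end{equation}

\section{The Convex Hull Through Local Layers}
In this section, we characterize $\Hull$ and bound the size of its exact and approximate descriptions.

\subsection{The Exact Convex Hull}

\paragraph{Illustration}
Let $\D=[0,1]^k$, $\bar x=0$, and $t<k$, and consider the output neuron
\[
o(y)=t+\tfrac12-\sum_{i\in V}\min(1,2y_i).
\]
It is an affine function of one ReLU layer with $r=1$. Since $o\ge\frac12$ over $\Ball$, this bound also holds over the hull $\Hull$ of the layer. Now take the indicator vectors of two different sets of $t$ pixels. At their midpoint, $o\le-\frac12$. Hence the property $o>0$ is false over the convex hull of the ball. Moreover, covering the ball with convex sets over which the property holds takes $\binom kt$ sets. Thus, to be both exact and small, the hull must be taken after the layer.

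\paragraph{General case}
For $r>1$, nearby pixels interact. Two distinct pixels are \emph{adjacent} if their $\ell_\infty$ distance in the grid is less than $r$, that is, if they share a window. Suppose that $S_1,\dots,S_m$ are disjoint and that no pixel of one is adjacent to a pixel of another. Every window meets at most one of these sets, and $\phi(\bar x)=0$. Therefore,
\begin{equation}\label{eq:add}
\phi\big(y^{S_1\cup\dots\cup S_m}\big)=\phi(y^{S_1})+\dots+\phi(y^{S_m}).
\end{equation}
A \emph{cluster} is a nonempty set of at most $t$ pixels that is connected under adjacency. The hull of a cluster $C$ is $\Hull_C=\Conv\{\phi(y)\mid y\in\D,\ \supp(y)\subseteq C\}$. For $T\subseteq V$ with $|T|\le t$, let $\comp(T)$ be the set of its connected components, and let $\chi(T)$ be the indicator vector of $\comp(T)$ among all clusters. The \emph{cluster polytope} is
\[
\Lambda^t_r=\Conv\{\chi(T)\mid T\subseteq V,\ |T|\le t\}.
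\]
It does not depend on the network, the pixel values, or $\bar x$.

\paragraph{Theorem}
The hull $\Hull$ is obtained by weighting the hulls of the clusters by the points of $\Lambda_r^t$.

\begin{theorem}\label{thm:hull}
For every $r$-local map $\phi$,
\[
\Hull=\Big\{\sum_C\lambda_Ch_C\ \Big|\ \lambda\in\Lambda^t_r,\ h_C\in\Hull_C\Big\},
\qquad\text{and}\qquad \xc(\Lambda_r^t)\le k\cdot(2r)^{O(t)}.
\]
\end{theorem}

\begin{proof}
Denote the set on the right of the equality by $R$.

$\bullet$ $\Hull\subseteq R$: The set $R$ is convex, because $\Lambda_r^t$ is convex and $\alpha\Hull_C+\beta\Hull_C=(\alpha+\beta)\Hull_C$ for $\alpha,\beta\ge0$. For an attack $y$ with support $T$, Equation~\eqref{eq:add} gives $\phi(y)=\sum_{C\in\comp(T)}\phi(y^C)$. This point is in $R$, with $\lambda=\chi(T)$.

$\bullet$ $R\subseteq\Hull$: Write $\lambda$ as a convex combination $\sum_T\mu_T\chi(T)$. Then $\sum_C\lambda_Ch_C=\sum_T\mu_T\sum_{C\in\comp(T)}h_C$. Convex hulls commute with Minkowski sums, so~\eqref{eq:add} gives
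\[
\sum_{C\in\comp(T)}\Hull_C=\Conv\{\phi(y)\mid\supp(y)\subseteq T\}\subseteq\Hull .
\]

The bound on $\xc(\Lambda_r^t)$ is Lemma~\ref{lem:cluster} in the appendix.
\end{proof}

For $r=1$, the clusters are single pixels and $\Lambda_1^t=\{\lambda\in[0,1]^k\mid\sum_i\lambda_i\le t\}$. Suppose also that $\D$ is a box domain and $\phi(y)=y-\bar x$. Let $\delta_i(y)$ be the least $\lambda_i\ge 0$ with $y_i-\bar x_i\in\lambda_i(\D_i-\bar x_i)$. This is the asymmetrically scaled distance of~\cite{SD25}, maximized over the channels. Theorem~\ref{thm:hull} then reads $\Conv(\Ball)=\{y\in\D\mid\sum_i\delta_i(y)\le t\}$, which is Theorems 1 and 3 of~\cite{SD25}.

\paragraph{Sizes}
Our main result bounds the size of the whole description. For $q$-valued domains, define
\[
\rho=\max(r,\sqrt t),\qquad s=\frac{rt}{\rho}=\min(t,r\sqrt t),\qquad\kappa=\frac{q\rho^2}{t}.
\]
Thus, $\kappa^s=q^{r\sqrt t}$ if $t\ge r^2$, and $\kappa^s=(qr^2/t)^t$ if $t\le r^2$.

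\begin{theorem}\label{thm:size}
Let $\phi$ be $r$-local.
\begin{enumerate}
\item If $\D$ is a box domain and $\phi$ is a ReLU map, then $\Hull$ is a polytope and $\xc(\Hull)\le k\cdot\Gamma^{O(t)}$.
\item If $\D$ is $q$-valued, then $\xc(\Hull)\le\frac{k}{\rho^2}\cdot\kappa^{O(s)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline (details in the appendix)]
We divide the image recursively into square cells. A cell interacts with the rest of the image only through the budget it spends and through a thin frame along its boundary. For every attack, some shift of the division leaves few attacked pixels in the frames at all scales simultaneously. Larger frames have more positions but receive fewer attacked pixels, and the number of patterns in a frame remains $\kappa^{O(s)}$ at every scale. A dynamic program over these patterns gives part 2. A variant that remembers the clusters touching the frame describes $\Lambda_r^t$. Together with a count of the linear regions of each cluster, it gives part 1.
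\end{proof}

\subsection{An Approximate Convex Hull for Every Radius}
We next remove the dependence on $t$, at the price of a small error. A polytope $P$ is an \emph{$\epsilon$-relaxation} if
\[
\Hull\subseteq P\subseteq\Hull+\epsilon(\Hull-\Hull).
\]
That is, whenever a linear function of the neurons has exact bounds $[l,u]$ over the ball, its bounds over $P$ are sound and lie in $[l-\epsilon(u-l),\,u+\epsilon(u-l)]$. No Lipschitz constant enters this guarantee.

\begin{theorem}\label{thm:approx}
Let $\phi$ be $r$-local and $\epsilon\in(0,1]$. For every $t$, there is an $\epsilon$-relaxation $P$ with:
\begin{enumerate}
\item $\xc(P)\le k\cdot\Gamma^{O(r^2/\epsilon^2)}$, if $\D$ is a box domain and $\phi$ is a ReLU map.
\item $\xc(P)\le k\cdot q^{O(r^2/\epsilon)}$, if $\D$ is $q$-valued.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline (details in the appendix)]
An attack that avoids a periodic grid of strips splits into independent blocks of side $O(r/\epsilon)$, to which Theorem~\ref{thm:size} applies. We write the image of an arbitrary attack exactly as an affine combination of images of such attacks, in which the negative coefficients have total weight $O(\epsilon)$.
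\end{proof}

\section{Bound Propagation}
In this section, we use the hull to bound neurons.

Consider a linear function $y\mapsto w\cdot\phi(y)$. It may be a neuron of the next layer, or a linear bound obtained by propagating backward through later dense layers. Define the \emph{contribution} of a cluster as $d_C^-=\min\{w\cdot\phi(y)\mid\supp(y)\subseteq C\}$. By Theorem~\ref{thm:hull},
\begin{equation}\label{eq:prop}
\min_{y\in\Ball}w\cdot\phi(y)=\min_{|T|\le t}\ \sum_{C\in\comp(T)}d_C^- .
\end{equation}
The maximum is symmetric. For $r=1$, the right side is the sum of the $t$ lowest contributions, as in the top-$t$ propagation of~\cite{SD25,Chiang,Xu}. For larger $r$, we evaluate the dynamic programs of the appendix bottom-up, keeping the cheapest way to reach each state, and take the best shift.

\begin{observation}\label{obs:time}
For a fixed convolutional ReLU architecture over a box domain, the minimum in~\eqref{eq:prop} is computed with $k\cdot2^{O(t)}$ operations and linear programs, each with $O(t)$ variables and constraints. Over a $q$-valued domain, it is computed with $k\cdot\kappa^{O(s)}$ operations plus $\kappa^{O(s)}$ evaluations of each term $w_j\phi_j$.
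\end{observation}

If the class scores are affine in $\phi$, as when local layers are followed by global average pooling and a linear layer~\cite{BagNet}, this computes the worst-case margins exactly.

\paragraph{Example}
Let $y_1,y_2,y_3\in[0,1]$ be consecutive pixels of a row, with $\bar x=0$, $r=2$, and $t=2$. Let
\[
o=2.5-\sum_{i=1}^3\min(1,2y_i)-\tfrac14\ReLU(y_2+y_3-1).
\]
Each single pixel contributes $-1$, the cluster $\{1,2\}$ contributes $-2$, and the cluster $\{2,3\}$ contributes $-2.25$. The set $\{1,3\}$ has two components, which contribute $-2$ together. Thus, $o\ge0.25$. In contrast, the input hull contains $(\frac12,\frac12,\frac12)$, where $o=-0.5$.

\section{Tightness}
In this section, we show that the descriptions cannot be much smaller. The proofs are in the appendix.

\paragraph{Finite domains}
Part 2 of Theorem~\ref{thm:size} is optimal, up to the constant in the exponent, in all parameters simultaneously.

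\begin{theorem}\label{thm:lower}
Let $2\le r\le n$, $q\ge2$, $t\in[k]$, $\D=\{0,\dots,q-1\}^k$, and $\bar x=0$. There is an $r$-local convolutional network $\phi$, with two ReLU layers and $(qr)^{O(1)}$ channels, such that
\[
\xc(\Hull)\ge\frac{k}{6\rho^2}\cdot\kappa^{s/42}.
\]
\end{theorem}

For dense layers, $r=n$, and the worst-case size is $(qk/t)^{\Theta(t)}$. Locality is therefore necessary for a description linear in $k$.

\paragraph{Box domains}
A \emph{knapsack polytope} with $m$ items is $\Conv\{z\in\{0,1\}^m\mid\sum_jw_jz_j\le B\}$, where $w_j,B>0$.

\begin{theorem}\label{thm:knap}
There is one $2$-local convolutional network over $[0,1]^k$, with two ReLU layers and fixed weights, with the following property. For $2\le t\le n$ and every knapsack polytope $K$ with fewer than $t$ items, there is an image $\bar x$ for which $\xc(\Hull)\ge\xc(K)$.
\end{theorem}

There are knapsack polytopes with $m$ items and extension complexity $2^{\Omega(m/\log m)}$~\cite{GJW}. Hence the exponent $\sqrt t$ is unattainable for real-valued pixels. A recent preprint improves the knapsack bound to $2^{\Omega(m)}$~\cite[Section B.5]{Pre}. With that bound, which we use nowhere else, the exponent $t$ in part 1 of Theorem~\ref{thm:size} is optimal.

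\paragraph{Relaxations}
The exponent in part 2 of Theorem~\ref{thm:approx} is optimal whenever a window holds enough bits. We do not know whether the exponent in part 1 is optimal.

\begin{theorem}\label{thm:lowerapprox}
There are constants $c_0,C_0,\epsilon_0>0$ such that the following holds. Let $r\ge2$, $0<\epsilon\le\epsilon_0$, $r^2/\epsilon^2\le t\le k$, and $r^2\log q\ge C_0\log(1/\epsilon)$. Then, for some $r$-local map over a $q$-valued domain, every $\epsilon$-relaxation $P$ has $\xc(P)\ge q^{c_0r^2/\epsilon}$.
\end{theorem}

\section{Related Work}
The closest work is~\cite{SD25}, which gives the hull at the input layer and extends the bound propagations of Chiang et al.~\cite{Chiang} and Xu et al.~\cite{Xu}. Calzone~\cite{Calzone} and CoVerD~\cite{CoVerD} split the ball with covering designs. FocusBranch~\cite{FB1,FB2} branches on more general subsets of the ball. It bounds affine functions of the input exactly over each subset and relaxes the ReLUs one by one. These tools are practical and handle dense networks, whereas we give worst-case guarantees for local layers. Exact hulls are known for a single ReLU over a box~\cite{Anderson,Tjan}, and Singh et al.~\cite{Singh} relax a few ReLUs jointly. Small receptive fields have been used to certify against patch attacks~\cite{PatchGuard}.

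Two general constructions apply to $\Hull$. A disjunction over the supports~\cite{Balas} has $\binom kt$ terms. Formulations based on treewidth~\cite{KK} have size $q^{O(r\sqrt k)}$ over finite domains. Gajarsk\'y et al.~\cite{GHT} give formulations of size $f(t)\cdot k$ for independent sets of size at most $t$, and for related problems, in $k$-vertex graphs of bounded expansion. Our bounds have this form, but cover real-valued pixels and determine the growth of $f$. Aboulker et al.~\cite{Aboulker} prove a lower bound for the correlation polytope of a grid by routing crossing wires. Theorem~\ref{thm:lower} follows this idea and also tracks $q$, $r$, and $k$.

Our upper bounds adapt several known techniques. Martin et al.~\cite{MRC} turn dynamic programs into linear programs. Randomly shifted quadtrees are due to Arora~\cite{Arora}. Tazari~\cite{Tazari} obtains subexponential algorithms by guessing the few solution vertices on shifted separators. Kisfaludi-Bak et al.~\cite{KNW} remove a logarithm from the exponent in Arora's scheme by exploiting sparse cell boundaries. The strips in Theorem~\ref{thm:approx} come from the shifting method~\cite{HM,Baker}.

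\section{Conclusion}
The convex hull of $\ell_0$ attacks can be carried exactly through convolutional layers, with a description linear in the number of pixels. For a fixed architecture, the dependence on the radius is $2^{O(t)}$ for real-valued pixels and $2^{O(\sqrt t)}$ for digital ones. For digital images, the exponent is optimal up to a constant in the radius, the receptive field, and the number of pixel values. Whether these descriptions can speed up existing verifiers remains to be tested.

\begin{thebibliography}{99}\small
\bibitem{Aboulker} P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. \emph{Oper. Res. Lett.}, 2019.
\bibitem{Anderson} R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, and J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. \emph{Math. Program.}, 2020.
\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 1998.
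\bibitem{Baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 1994.
\bibitem{Balas} E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 1998.
\bibitem{BagNet} W. Brendel and M. Bethge. Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. \emph{ICLR}, 2019.
\bibitem{Chiang} P. Chiang et al. Certified defenses for adversarial patches. \emph{ICLR}, 2020.
\bibitem{FB1} R. Deng, Y. He, L. Li, and Y. Wang. FocusBranch: Combinatorial branch-and-bound for $\ell_0$ neural network robustness verification. arXiv:2611.12024.
\bibitem{FB2} R. Deng, Y. He, and L. Li. FocusBranch 2: Fast few-pixel robustness verification on GPUs. arXiv:2612.49125.
\bibitem{Pre} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.
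\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 2015.
\bibitem{GHT} J. Gajarsk\'y, P. Hlin\v{e}n\'y, and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841.
\bibitem{GJW} M. G\"o\"os, R. Jain, and T. Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.}, 2018.
\bibitem{Grig} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theor. Comput. Sci.}, 2001.
\bibitem{HM} D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 1985.
\bibitem{KW} V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.}, 2015.
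\bibitem{KNW} S. Kisfaludi-Bak, J. Nederlof, and K. Wegrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. \emph{FOCS}, 2021.
\bibitem{KK} P. Kolman and M. Kouteck\'y. Extended formulation for CSP that is compact for instances of bounded treewidth. arXiv:1502.05361.
\bibitem{KMR} P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017. arXiv:1610.02704.
\bibitem{MRC} R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.}, 1990.
\bibitem{Schoen} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{Calzone} Y. Shapira, E. Avneri, and D. Drachsler-Cohen. Deep learning robustness verification for few-pixel attacks. \emph{OOPSLA}, 2023.
\bibitem{SD25} Y. Shapira and D. Drachsler-Cohen. Tight robustness certification through the convex hull of $\ell_0$ attacks. arXiv:2511.10576, 2025.
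\bibitem{CoVerD} Y. Shapira, N. Wiesel, S. Shabelman, and D. Drachsler-Cohen. Boosting few-pixel robustness verification via covering verification designs. \emph{CAV}, 2024.
\bibitem{Singh} G. Singh, R. Ganvir, M. P\"uschel, and M. Vechev. Beyond the single neuron convex barrier for neural network certification. \emph{NeurIPS}, 2019.
\bibitem{Tazari} S. Tazari. Faster approximation schemes and parameterized algorithms on (odd-)$H$-minor-free graphs. \emph{Theor. Comput. Sci.}, 2012.
\bibitem{Tjan} C. Tjandraatmadja et al. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. \emph{NeurIPS}, 2020.
\bibitem{PatchGuard} C. Xiang, A. N. Bhagoji, V. Sehwag, and P. Mittal. PatchGuard: A provably robust defense against adversarial patches via small receptive fields and masking. \emph{USENIX Security}, 2021.
\bibitem{Xu} K. Xu et al. Automatic perturbation analysis for scalable certified robustness and beyond. \emph{NeurIPS}, 2020.
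\bibitem{Yann} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. Syst. Sci.}, 1991.
\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}
We use the following estimate, for integers $a\ge1$ and $b\ge0$:
\begin{equation}\label{eq:binom}
\sum_{j\le a}\binom bj\le\binom{a+b}{a}\le\big(e(1+b/a)\big)^a .
\end{equation}

A \emph{dynamic program} is a rooted tree with a finite set of \emph{transitions} at each node. A transition specifies a state for its node, a state for each child, and an output vector. A \emph{run} picks one transition per node, such that every node and its parent specify the same state for that node. The output of a run is the sum of the outputs of its transitions. The next lemma is standard~\cite{MRC}.

\begin{lemma}\label{lem:dp}
The extension complexity of the convex hull of the outputs of the runs is at most the number of transitions.
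\end{lemma}
\begin{proof}
Give each transition $\tau$ a variable $\mu_\tau\ge0$. Require the variables of the root to sum to $1$. For every other node and each of its states, require that the transitions of the node specifying this state have the same total weight as the transitions of its parent specifying it. The weights at every node then sum to $1$, so the system defines a polytope. Map $\mu$ to the $\mu$-weighted sum of the outputs.

The indicator vector of every run is feasible. Conversely, given a feasible $\mu$, sample a run from the top down. At the root, draw a transition according to $\mu$. At any other node, draw one of the transitions with the state specified by the parent, with probability proportional to $\mu$. By induction on the depth, each $\tau$ is drawn with probability $\mu_\tau$. Thus, $\mu$ is a convex combination of runs.
\end{proof}

\paragraph{Shifted quadtrees}
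For a power of two $\sigma\geq 1$, let
\[
\theta(\sigma)=\frac{16s}{\sqrt{\max(1,\sigma/\rho)}}.
\]
Let $\sigma^*$ be the least power of two with $\theta(\sigma^*)<1$, so $256s^2\rho<\sigma^*\le512s^2\rho$. Fix a \emph{shift} $a\in\{0,\dots,\sigma^*-1\}$. The \emph{$\sigma$-cells} are the squares $(\sigma\alpha-a,\sigma\beta-a)+\{0,\dots,\sigma-1\}^2$, for $\alpha,\beta\in\mathbb{Z}$. For the least power of two $\sigma\ge n+\sigma^*$, one $\sigma$-cell contains $V$. It is the root of a tree whose nodes are its subcells that meet $V$. Every node has at most four children, and the leaves are the pixels. At most $(n/\sigma+2)^2\le2k/\sigma^2+8$ nodes have side $\sigma$. There are $O(\log(k+1))$ levels, since $s\le k$ and $\rho\le n$. Hence the tree has $O(k)$ nodes.

The \emph{frame} $\partial Q$ of a $\sigma$-cell $Q$ is the set of pixels of $Q\cap V$ at $\ell_\infty$ distance less than $r$ from $\mathbb{Z}^2\setminus Q$. We have $|\partial Q|\le4r\sigma$, and $\partial Q\cap Q'\subseteq\partial Q'$ for every subcell $Q'$ of $Q$. A set $T\subseteq V$ is \emph{light} for the shift $a$ if $|T\cap\partial Q|\le\theta(\sigma)$ for every $\sigma$ and every $\sigma$-cell $Q$.

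\begin{lemma}\label{lem:light}
\begin{enumerate}
\item Every $T\subseteq V$ with $|T|\le t$ is light for some shift.
\item For a $\sigma$-cell $Q$, there are at most $(3\kappa)^{16s}$ ways to choose at most $\theta(\sigma)$ pixels of $\partial Q$ and give each of them one of $q$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, we consider three ranges of $\sigma$. If $\sigma<\rho$, then for every shift
\[
|T\cap\partial Q|\le\min(t,4r\rho)\le4s\le\theta(\sigma),
\]
because $s=t$ when $\rho=r$, and $s=r\rho$ when $\rho=\sqrt t$.

Next, let $\rho\le\sigma\le\sigma^*$, and choose the shift uniformly at random. It is uniform modulo $\sigma$, so a given pixel is in the frame of its $\sigma$-cell with probability at most $4r/\sigma$. Let $X_\sigma$ be the number of such pixels in $T$. Then $\mathbb{E}X_\sigma\le4rt/\sigma=4s\rho/\sigma$, and Markov's inequality gives $\Pr[X_\sigma>\theta(\sigma)]\le\frac14\sqrt{\rho/\sigma}$. The sum over the powers of two $\sigma\ge\rho$ is at most $\frac14(1-2^{-1/2})^{-1}<1$. Hence some shift has $X_\sigma\le\theta(\sigma)$ throughout this range.

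For that shift, $X_{\sigma^*}=0$. The frame of a larger cell is covered by frames of $\sigma^*$-cells, so it does not meet $T$. This settles $\sigma>\sigma^*$.

For part 2, let $u=\max(1,\sigma/\rho)$ and $z=1/(\kappa u)\le1$. Since $\kappa=qr\rho/s$ and $|\partial Q|\le4r\rho u$, we have $qz|\partial Q|\le4s$. The number of choices is
\[
\sum_{j\le\theta(\sigma)}\binom{|\partial Q|}{j}q^j\le z^{-\theta(\sigma)}(1+qz)^{|\partial Q|}\le(\kappa u)^{16s/\sqrt u}\,e^{4s}\le(3\kappa)^{16s}.
\]
The last step uses $u^{1/\sqrt u}\le e^{2/e}$ and $e^{2/e+1/4}<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}, part 2]
Fix a shift. Choose a window for each coordinate of $\phi$, and assign the coordinate to the smallest cell containing this window. For $y\in\D$, the \emph{state} of a cell $Q$ consists of the count $|\supp(y)\cap Q|$ and the values of $y$ on $\partial Q$. The \emph{output} of $Q$ equals $\phi(y)$ on the coordinates assigned to $Q$, and is zero elsewhere. The outputs of all cells sum to $\phi(y)$.

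The state and output of a leaf are determined by the value of its pixel. Those of an inner node $Q$ are determined by the states of its children. For the state, this holds because counts add up and $\partial Q$ is covered by the children's frames. For the output, note that a window assigned to $Q$ is not contained in any child. Each of its pixels is thus at distance less than $r$ from a pixel outside its own child, and so lies in that child's frame.

We build the transitions bottom-up. At a leaf we try every value, and at an inner node we try every combination of states that the children's transitions produce. We keep a transition of a $\sigma$-cell if its count is at most $t$ and at most $\theta(\sigma)$ pixels of its frame differ from $\bar x$. A run is determined by the input $y$ at its leaves, and its states are those of $y$. Therefore, the runs correspond exactly to the attacks whose support is light for this shift.

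By Lemma~\ref{lem:light}(2), each node has at most $(t+1)(3\kappa)^{16s}$ states. A leaf has at most $q\le\kappa$ transitions, and an inner node has at most $(t+1)^4(3\kappa)^{64s}$. By Lemma~\ref{lem:light}(1), $\Hull$ is the convex hull of the outputs over all shifts. Lemma~\ref{lem:dp} and~\eqref{eq:union} give
\[
\xc(\Hull)\le\sigma^*\cdot O(k)\cdot(t+1)^4(3\kappa)^{64s}.
\]
Finally, $\kappa\ge2$, $t\le s^2$, and $\rho^2\le t\kappa$. Hence each of $\sigma^*$, $t+1$, and $\rho^2$ is at most $\kappa^{O(s)}$.
\end{proof}

\begin{lemma}\label{lem:cluster}
There are at most $k(4er^2)^t$ clusters, and $\xc(\Lambda_r^t)\le k\cdot(2r)^{O(t)}$.
\end{lemma}
\begin{proof}
Every pixel has at most $\Delta=(2r-1)^2-1$ neighbors. Fix a set $A$ of pixels, and consider the sets $U\supseteq A$ with $|U|\le t$ all of whose components meet $A$. Run a breadth-first search of $U$ from $A$, in a fixed order. For each neighbor of each processed pixel, record one bit telling whether it is a newly found member of $U$. Padded with zeros, the record has length $\Delta t$, contains at most $t$ ones, and determines $U$. By~\eqref{eq:binom}, there are at most $(4er^2)^t$ such sets $U$. Taking $|A|=1$ bounds the number of clusters.

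Now fix a shift. For $T\subseteq V$, the state of a cell $Q$ is $(|T\cap Q|,U_Q)$, where $U_Q$ is the union of the components of $T\cap Q$ that meet $\partial Q$. Let $W=T\cap Q$ if $Q$ is a leaf. Otherwise, let $W$ be the union of $U_{Q'}$ over the children $Q'$ of $Q$.

A component of $T\cap Q'$ that misses $\partial Q'$ has no neighbor outside $Q'$. It is thus a component of $T\cap Q$, and it misses $\partial Q$. The remaining components of $T\cap Q$ are exactly those of $W$. Hence $U_Q$ is the union of the components of $W$ that meet $\partial Q$. We let $Q$ output the indicator vector of the other components of $W$. The state and output of an inner node are then determined by the children's states. By induction, the subtree of $Q$ outputs each component of $T\cap Q$ that misses $\partial Q$ exactly once, and nothing else.

Build the transitions bottom-up as in the previous proof, where a leaf chooses whether its pixel is in $T$. Since $T\cap\partial Q=U_Q\cap\partial Q$, both conditions for keeping a transition can be read from the state. The runs correspond to the light sets $T$ with $|T|\le t$. A light set misses the frame of the root, whose side exceeds $\sigma^*$. Thus, the output of its run is $\chi(T)$.

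Apply Lemma~\ref{lem:light}(2) with $q=2$, for which $\kappa\le2r^2$. As $s\le t$, there are at most $(6r^2)^{16t}$ options for $U_Q\cap\partial Q$. By the first paragraph, a node has at most $(t+1)(6r^2)^{16t}(4er^2)^t=(2r)^{O(t)}$ states, and so $(2r)^{O(t)}$ transitions. Also, $\sigma^*\le512rt^3$. The claim follows from Lemma~\ref{lem:light}(1), Lemma~\ref{lem:dp}, and~\eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}, part 1]
Let $C$ be a cluster of $c\le t$ pixels. The inputs supported in $C$ form a box in $\mathbb{R}^{cd}$, over which at most $pc$ ReLUs in each layer are non-constant. We subdivide the box layer by layer. On a piece where the earlier layers are affine, the inputs of these ReLUs are affine functions. The non-constant ones define at most $pc$ hyperplanes in $\mathbb{R}^{cd}$. The closed regions of their arrangement cover the space, and by~\eqref{eq:binom} their number is at most $\sum_{j\le cd}\binom{pc}{j}\le(e(p+1))^{cd}$. The layer is affine on the intersection of the piece with each region.

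After $L$ layers, the box is covered by at most $(e(p+1))^{tdL}$ polytopes on which $\phi$ is affine. Each has at most $2td+ptL$ inequalities. By~\eqref{eq:union}, $\xc(\Hull_C)\le\Gamma^{O(t)}$. Theorem~\ref{thm:hull}, Lemma~\ref{lem:cluster}, and~\eqref{eq:subst} give
\[
\xc(\Hull)\le k(2r)^{O(t)}+k(4er^2)^t\,\Gamma^{O(t)}\le k\cdot\Gamma^{O(t)}.
\]
Solving one linear program per piece also yields the contributions $d_C^-$ needed for Observation~\ref{obs:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $M$ be the least even integer with $M\ge23/\epsilon$, and let $\beta=M^2r^2$.

\textbf{An affine identity.} Divide the rows into consecutive strips of $r$ rows, where the last strip may be shorter. The \emph{class} of a strip is its index modulo $M$. Let $R_a$ be the union of the strips of class $a$. Let $R_{\rm even}$ and $R_{\rm odd}$ be the unions of the even and the odd strips. For every $y\in\D$,
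\begin{equation}\label{eq:identity}
(M-2)\,\phi(y)=\sum_{a=0}^{M-1}\phi\big(y^{V\setminus R_a}\big)-\phi\big(y^{R_{\rm even}}\big)-\phi\big(y^{R_{\rm odd}}\big).
\end{equation}
To see this, fix a coordinate $\phi_j$. Its window lies in $S\cup S'$ for two consecutive strips, where $S'$ may be an empty strip beyond the image. Each of the $M-2$ classes containing neither strip contributes $\phi_j(y)$. The other two classes contribute $\phi_j(y^S)$ and $\phi_j(y^{S'})$, which the last two terms cancel.

Since $M$ is even, each input on the right of~\eqref{eq:identity} leaves a whole class of row strips unchanged. Define column strips in the same way, and apply the corresponding identity to each of these inputs. Let $I_{ab}$ be the convex hull of $\phi(y)$ over the attacks that leave row class $a$ and column class $b$ unchanged, and let $I=\Conv(\bigcup_{a,b}I_{ab})\subseteq\Hull$. For every attack $y$, we have written $\phi(y)$ as a combination of points of $I$. Its coefficients sum to $1$, and their absolute values sum to
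\[
\Big(\frac{M+2}{M-2}\Big)^2=1+2\eta,\qquad\text{where }\eta=\frac{4M}{(M-2)^2}\le\frac{16}{M}.
\]
Hence $\Hull\subseteq(1+\eta)I-\eta I$.

Let $\gamma=1/(M-1)$. Below we construct a polytope $J$ with $I\subseteq J\subseteq(1+\gamma)I$. We take $P=(1+\eta)J-\eta J$, so that $\xc(P)\le2\xc(J)$. As $0\in\Hull$,
\[
\Hull\subseteq P\subseteq(1+\gamma)\big(\Hull+\eta(\Hull-\Hull)\big)\subseteq\Hull+\big(\gamma+(1+\gamma)\eta\big)(\Hull-\Hull).
\]
Since $\gamma+(1+\gamma)\eta\le17/(M-1)\le\epsilon$, the polytope $P$ is an $\epsilon$-relaxation.

\textbf{Blocks.} Fix $a$ and $b$. The remaining pixels form at most $k$ rectangular blocks of side less than $Mr$, and pixels of different blocks are not adjacent. For a block $B$ and an integer $0\le u\le\min(t,\beta)$, let $\Hull_{B,u}$ be the convex hull of $\phi(y)$ over the inputs that change at most $u$ pixels, all in $B$. An \emph{allocation} chooses one $u$ per block, and its \emph{cost} is their sum. Let $A$ be the convex hull of the indicator vectors $(\lambda_{B,u})$ of the allocations of cost at most $t$. By~\eqref{eq:add} and the argument of Theorem~\ref{thm:hull},
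\begin{equation}\label{eq:blocks}
I_{ab}=\Big\{\sum_{B,u}\lambda_{B,u}h_{B,u}\ \Big|\ \lambda\in A,\ h_{B,u}\in\Hull_{B,u}\Big\}.
\end{equation}

If $t<M\beta$, take $J=I$. A dynamic program on a path of the blocks, whose state is the cost so far, gives $\xc(A)\le kM\beta(\beta+1)$.

If $t\ge M\beta$, let $I'_{ab}$ be defined by~\eqref{eq:blocks} with $A$ replaced by
\[
A'=\Big\{\lambda\ge0\ \Big|\ \sum_u\lambda_{B,u}=1\text{ for all }B,\quad\sum_{B,u}u\lambda_{B,u}\le t-\beta\Big\}.
\]
This is a product of simplices cut by one halfspace, so $\xc(A')\le k(\beta+1)+1$. Each vertex of $A'$ is a vertex of the product or lies on one of its edges. The ends of such an edge are allocations that differ in one block. One of them costs at most $t-\beta$, so both cost at most $t$. Hence $A'\subseteq A$ and $I'_{ab}\subseteq I_{ab}$. Conversely, let $\lambda^0$ be the zero allocation. For $\lambda\in A$, the point $(1-\frac1M)\lambda+\frac1M\lambda^0$ is in $A'$, since $t/M\ge\beta$. As $\Hull_{B,0}=\{0\}$, we get $I_{ab}\subseteq(1+\gamma)I'_{ab}$. Take $J=(1+\gamma)\Conv(\bigcup_{a,b}I'_{ab})$.

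\textbf{Size.} In both cases,~\eqref{eq:subst} and~\eqref{eq:union} give $\xc(J)\le k\beta^{O(1)}\big(1+\max_{B,u}\xc(\Hull_{B,u})\big)$. Pad $B$ with constant pixels to an $Mr\times Mr$ image. The restriction of $\phi$ is $r$-local on this image, so Theorem~\ref{thm:size} applies with radius $u\ge1$. Over a box domain, it gives $\beta\,\Gamma^{O(\beta)}$. Over a $q$-valued domain, it gives $\beta\,q^{O(Mr^2)}$, because $q^{r\sqrt u}\le q^{Mr^2}$, and $(qr^2/u)^u\le(eq)^{r^2}$ for $u\le r^2$. Both parts follow, since $M=O(1/\epsilon)$.
\end{proof}

\section{Proofs of the Lower Bounds}
We write $\operatorname{rank}_+$ for the nonnegative rank, and we use two known results.

\begin{fact}[\cite{Yann,FMPTW}]\label{fact:yann}
Let $P$ be a polytope of positive dimension, let $f_i$ be affine functions that are nonnegative on $P$, and let $h_j\in P$. Then $\xc(P)\ge\operatorname{rank}_+\big(f_i(h_j)\big)_{i,j}$.
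\end{fact}

\begin{fact}[\cite{KW}]\label{fact:kw}
The matrix with entries $(1-|A\cap B|)^2$, for $A,B\subseteq[N]$, has nonnegative rank at least $1.5^N$.
\end{fact}

\begin{lemma}\label{lem:copies}
Let $F$ be a face of $\Hull$, possibly $\Hull$ itself, and let $Y$ be the set of attacks $y$ with $\phi(y)\in F$. Let $\xi^1,\dots,\xi^K:Y\to\mathbb{R}^N$ satisfy:
\begin{enumerate}
\item Each product $\xi^c_a(y)\xi^c_b(y)$ agrees on $Y$ with an affine function of $\phi(y)$.
\item For every $c\in[K]$ and $z\in\{0,1\}^N$, some $y\in Y$ has $\xi^c(y)=z$ and $\xi^{c'}(y)=0$ for all $c'\ne c$.
\end{enumerate}
Then $\xc(\Hull)\ge K\cdot1.5^{N-1}$.
\end{lemma}
\begin{proof}
For $c\in[K]$ and $A\subseteq[N-1]$, the square $(\xi^c_N-\sum_{a\in A}\xi^c_a)^2$ defines an affine function that is nonnegative on $F=\Conv(\phi(Y))$. For $c\in[K]$ and $B\subseteq[N-1]$, take the attack given by condition 2 for the indicator vector of $B\cup\{N\}$. The values of these functions at these attacks form a block-diagonal matrix with $K$ blocks, each with entries $(1-|A\cap B|)^2$. In a nonnegative factorization, every rank-one term is supported in a single block. The claim follows from Facts~\ref{fact:yann} and~\ref{fact:kw}.
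\end{proof}

\paragraph{A crossbar}
Let $\D=\{0,\dots,q-1\}^k$, $\bar x=0$, $r\geq2$, and $g=\lfloor r/2\rfloor\ge r/3$. A \emph{tile} is a square in a partition of the grid into $g\times g$ squares. Two tiles \emph{touch} if they share a side or a corner, in which case they lie in a common window. The \emph{string} of a tile lists the lowest $\lfloor\log q\rfloor$ bits of each of its pixels. Every string can occur, and its length is
\[
w=g^2\lfloor\log q\rfloor\ge\tfrac1{18}r^2\log q.
\]
An \emph{$m$-crossbar} consists, up to translation, of the tiles with tile coordinates
\[
X_{ij}=(i+j,\,j-i),\qquad Z_{ij}=(i+j+1,\,j-i),\qquad i,j\in[m].
\]
These $2m^2$ tiles are distinct, since the coordinate sum is even for $X_{ij}$ and odd for $Z_{ij}$. They fit in a square of $2mg\times2mg$ pixels. The tile $X_{ij}$ touches $X_{i,j+1}$ and $Z_{ij}$, and the tile $Z_{ij}$ touches $Z_{i+1,j}$. If $2mg\le\sqrt t$, every input supported in one crossbar is an attack.

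\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Up to translation, let $\phi$ list the products $\mathbf{1}_{\{y_i=\alpha\}}\mathbf{1}_{\{y_j=\alpha'\}}$, for all equal or adjacent pixels $i,j$ and all values $\alpha,\alpha'$. On integers,
\[
\mathbf{1}_{\{y_i=\alpha\}}=\ReLU(y_i-\alpha+1)-2\ReLU(y_i-\alpha)+\ReLU(y_i-\alpha-1),
\]
and the product of two bits $b,b'$ is $\ReLU(b+b'-1)$. Thus, $\phi$ is a convolutional network of the stated size. Every function of two equal or adjacent pixels is affine in $\phi$. We apply Lemma~\ref{lem:copies} with $K\ge k/(4\rho^2)$ and $N\ge\frac1{24}s\log\kappa$. This suffices, since $\frac1{24}\log1.5>\frac1{42}$.

$\bullet$ $t\ge r^2$: Here $\rho=\sqrt t$, $s=r\sqrt t$, and $\kappa=q$. Let $m=\lfloor\sqrt t/(2g)\rfloor\ge1$, and place $K=\lfloor n/(2mg)\rfloor^2\ge k/(4t)$ disjoint $m$-crossbars. In each, compare the strings of the pairs $(X_{ij},X_{i,j+1})$, $(Z_{ij},Z_{i+1,j})$, and $(X_{ii},Z_{ii})$. The total number of disagreeing bits is nonnegative and affine in $\phi$, so it vanishes on a face $F$. For the attacks on this face, each crossbar has strings $z_1,\dots,z_m$ such that $X_{ij}$ holds $z_i$ and $Z_{ij}$ holds $z_j$. Let $\xi^c$ be their concatenation in crossbar $c$.

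The product of a bit of $z_i$ and a bit of $z_j$ is a function of one pixel of $X_{ij}$ and one of $Z_{ij}$, which gives condition 1. Filling a single crossbar gives condition 2. Finally,
\[
N=mw\ge\frac{\sqrt t}{4g}\cdot g^2\cdot\frac{\log q}{2}\ge\frac{r\sqrt t\log q}{24}.
\]

$\bullet$ $t<r^2$: Here $\rho=r$, $s=t$, and $\kappa=qr^2/t$. Take $F=\Hull$ and $K=\lfloor n/r\rfloor^2\ge k/(4r^2)$ disjoint windows. In each, choose $t$ disjoint groups of $h=\lfloor r^2/t\rfloor$ pixels. Let $b=\lfloor\log(1+h(q-1))\rfloor$. Since $(h-1)(q-2)\ge0$, we have $1+h(q-1)\ge(h+1)q/2\ge\kappa/2$. Hence $b\ge\max(1,\log\kappa-2)\ge\frac13\log\kappa$.

Label each pair of a pixel and a value with a vector in $\{0,1\}^b$, such that the value $0$ gets the zero vector and every nonzero vector appears in every group. This is possible, since $2^b-1\le h(q-1)$. For each group, sum the labels of its pixels in $\mathbb{R}^b$. Let $\xi^c$ be the concatenation of the $t$ sums of window $c$. A product of two entries of $\xi^c$ is a sum of functions of two pixels of this window, which gives condition 1. Changing at most one pixel in each group of the window gives condition 2. Finally, $N=tb\ge\frac13s\log\kappa$.
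\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knap}]
Write $y_{i,j}$ for the pixel in row $i$ and column $j$, and let $\Delta_{i,j}=y_{i,j+1}-y_{i,j}$. Up to translation, let $\phi$ list, at every position where they are defined,
\[
y_{i,j},\qquad\big|y_{i,j}-\tfrac12\big|,\qquad\psi_{i,j}=\min\big(|\Delta_{i,j}|,\,|\Delta_{i,j}-y_{i+1,j}|\big).
\]
One ReLU layer computes the absolute values and a second computes the minimum. The weights do not depend on the position.

Let $K$ have weights $w_1,\dots,w_m$ and capacity $B$, where $m<t$. Items heavier than $B$ can be deleted, so assume that $w_j\le B$. Set $\bar x_{2,j}=w_j/(2B)$ for $j\in[m]$, and set all other pixels to zero. The function $|y_{1,1}-\frac12|+\sum_{j<t}\psi_{1,j}$ is nonnegative and affine in $\phi$, so it vanishes on a face $F$.

For an attack on this face, $y_{1,1}=\frac12$ and $\Delta_{1,j}\in\{0,y_{2,j}\}$ for $j<t$. Thus, $y_{1,1},\dots,y_{1,t}\ge\frac12$. These pixels exhaust the budget, so all other pixels are unchanged. It follows that $\Delta_{1,j}=z_jw_j/(2B)$ with $z_j\in\{0,1\}$ for $j\le m$, and $\Delta_{1,j}=0$ for $m<j<t$. The constraint $y_{1,t}\le1$ is then equivalent to $\sum_jw_jz_j\le B$. Conversely, every $z\in\{0,1\}^m$ satisfying this inequality defines an attack on $F$. Since $z$ is affine in $\phi(y)$, the polytope $K$ is an affine image of $F$.
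\end{proof}

The last proof needs two more results. For $f:\{\pm1\}^\nu\to\mathbb{R}_{\ge0}$, let $\deg_+(f)$ be the least $D$ such that $f$ is a sum of nonnegative functions, each of at most $D$ variables. For $\zeta,\omega\in\{0,1\}^b$, let $G(\zeta,\omega)=(-1)^{\zeta_1+\omega_1+\sum_i\zeta_i\omega_i}$.

\begin{fact}[{\cite[Theorem 1.7]{KMR}}]\label{fact:kmr}
There are $c_1,C_1>0$ such that the following holds. Let $f:\{\pm1\}^\nu\to\mathbb{R}_{\ge0}$ have mean $1$, and let $b\ge C_1\log\nu$. The matrix with entries $f(G(\zeta^1,\omega^1),\dots,G(\zeta^\nu,\omega^\nu))$, for $\zeta,\omega\in(\{0,1\}^b)^\nu$, has nonnegative rank at least $2^{c_1b(\deg_+(f+1/\nu)-8\deg f)}$.
\end{fact}

\begin{fact}[\cite{Grig,Schoen}]\label{fact:xor}
There are $\alpha>0$ and an integer $A\ge1$ such that, for all large $\nu$, some system of $m=A\nu$ parity equations, each on three of $\nu$ variables, has the following properties. The number $\viol(z)$ of violated equations is at least $m/3$ for every $z\in\{\pm1\}^\nu$. Also, some linear functional maps $1$ to $1$, maps $\viol$ to $0$, and is nonnegative on every nonnegative function of at most $\alpha\nu$ variables.
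\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lowerapprox}]
Let $\nu=\lfloor1/(24A\epsilon)\rfloor$, which is large if $\epsilon_0$ is small. Take the system of Fact~\ref{fact:xor}, so $m\le1/(24\epsilon)$. The function $f=3\viol/m-\frac12$ is nonnegative, has mean $1$, and has degree at most $3$. The functional of Fact~\ref{fact:xor} is negative on $f+1/\nu$, so $\deg_+(f+1/\nu)>\alpha\nu$.

Let $\D=\{0,\dots,q-1\}^k$ and $\bar x=0$. Up to translation, let $\phi$ list the indicators of all contents of all windows. Every function of two touching tiles is then affine in $\phi$. Place one $m$-crossbar, which is possible since $2mg\le r/\epsilon\le\sqrt t\le n$. Let $b=\lfloor w/3\rfloor$. If $C_0$ is large enough, then $b\ge w/6\ge C_1\log\nu$. Read the first $3b$ bits of $X_{ij}$ as three words of $b$ bits, one for each variable of equation $i$. For $j\le\nu$, read the first $b$ bits of $Z_{ij}$ as one word. For $\omega\in(\{0,1\}^b)^\nu$, decode a word $\zeta$ of variable $j$ as $G(\zeta,\omega^j)$. Let $F_\omega$ be the sum of these penalties:
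\begin{itemize}
\item $1$ for each $i$ such that the decoded words of $X_{i1}$ violate equation $i$;
\item $1$ for each $i$ and $j<m$ such that the words of $X_{ij}$ and $X_{i,j+1}$ differ;
\item $1$ for each $i$ and each variable $j$ of equation $i$ whose word in $X_{ij}$ differs from the word of $Z_{ij}$;
\item $e_j$ for each $j\le\nu$ and $i<m$ such that the words of $Z_{ij}$ and $Z_{i+1,j}$ differ, where $e_j$ is the number of equations containing variable $j$.
\end{itemize}
The function $F_\omega$ is affine in $\phi$, and on every input $F_\omega\le m+m(m-1)+3m+3m(m-1)=4m^2$.

We claim that $F_\omega\ge m/3$ on every input. Let $z_j$ be the decoded word of $Z_{1j}$. Charge the first three kinds of penalty to equation $i$, and split a penalty $e_j$ into one unit for each equation containing $j$. If equation $i$ is not charged, then $X_{i1}$ holds the words of $Z_{1j}$ for its three variables, and $z$ satisfies it. Thus, $F_\omega\ge\viol(z)\ge m/3$.

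Consequently, on any $\epsilon$-relaxation $P$ we have $F_\omega\ge m/3-4\epsilon m^2\ge m/6$. Given $\zeta\in(\{0,1\}^b)^\nu$, consider the attack that writes $\zeta^j$ in every word of variable $j$. Only the first kind of penalty occurs, so at this attack
\[
F_\omega-\frac m6=\frac m3\,f\big(G(\zeta^1,\omega^1),\dots,G(\zeta^\nu,\omega^\nu)\big).
\]
Facts~\ref{fact:yann} and~\ref{fact:kmr} give $\xc(P)\ge2^{c_1b(\alpha\nu-24)}$. The theorem follows, since $b=\Omega(r^2\log q)$ and $\nu=\Omega(1/\epsilon)$.
\end{proof}

\end{document}
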